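# Tangent models and exact local linear rates of coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On composite convex problems, cyclic proximal coordinate descent is known to converge locally at a rate given by the spectral radius of a Jacobian, provided the solution is non-degenerate and the restricted Hessian is positive definite. We remove both hypotheses and allow blocks of coordinates. We prove that local linear convergence holds exactly under quadratic growth, and that its optimal rate is that of a piecewise quadratic tangent problem. At a non-degenerate solution, this rate is the largest modulus of an eigenvalue of the Jacobian other than $1$. At a degenerate solution there is no such formula: we build Lasso problems whose two one-sided Jacobians predict a rate at most $\varepsilon$, while a run converges at rate $1-\varepsilon$ and changes its support forever.

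## 1 Introduction

### 1.1 Coordinate descent

Coordinate descent (CD) is a standard solver for the Lasso, the elastic net, sparse logistic regression, the group Lasso and the dual support-vector machine (SVM). These problems have the form
$$\min_{x\in\mathbb R^p}\ \Phi(x):=f(x)+\sum_{j=1}^m g_j(x_j),\tag{1}$$
where $x_1,\dots,x_m$ are blocks of coordinates, $f$ is smooth and convex, and the $g_j$ are convex. We study **cyclic** CD with **prox-linear** updates.

Linear convergence of cyclic CD without strong convexity follows from error bounds (Luo and Tseng, 1992; Tseng and Yun, 2009; Wang and Lin, 2014), which are closely tied to quadratic growth (Drusvyatskiy and Lewis, 2018). For box-constrained quadratics, Gladin and Ibodova (2026) recently sharpened the bound on the contraction over one epoch, allowing singular Hessians and non-unique solutions. These results give upper bounds and do not in general determine the asymptotic rate.

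### 1.2 Model identification and local rates

Sharp rates usually come from a linearization. One shows that the iterates reach a low-dimensional model, such as the support of a Lasso solution, and then studies a Jacobian on that model. Liang, Fadili and Peyré (2014) did this for Forward-Backward splitting. Bilenne (2015) did it for CD with polyhedral constraints and a unique, strictly complementary solution.

The closest work is that of Klopfenstein, Bertrand, Gramfort, Salmon and Vaiter (2020). They consider scalar blocks and a run converging to a solution $x^\star$. Let $\mathcal S$ be the set of $j$ such that $g_j$ is differentiable at $x_j^\star$. Besides local $\mathcal C^2$ regularity, they assume:

- **Non-degeneracy:** $-\nabla_jf(x^\star)\in\operatorname{ri}\partial g_j(x_j^\star)$ for all $j$.
- **Restricted injectivity:** $\nabla^2_{\mathcal S,\mathcal S}f(x^\star)\succ0$.

They prove finite identification, followed by linear convergence governed by the spectral radius of the Jacobian of one epoch. They leave open the extension to blocks and the removal of restricted injectivity.

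Without non-degeneracy, the known results identify only a union of models (Fadili, Malick and Peyré, 2018). Díaz et al. (2026) bound the subsequent rate of primal-dual methods by an error-bound constant. We know of no exact rate for cyclic CD in the degenerate case.

### 1.3 Notation

**General notation.** Norms are Euclidean and $t_+=\max(t,0)$. For a square matrix $M$, we write $\rho_1(M)$ for the largest modulus of an eigenvalue different from $1$, or $0$ if there is none. The notation $r(d)=o(\delta(d))$ means that for every $\varepsilon>0$ we have $\|r(d)\|\le\varepsilon\delta(d)$ for all $d$ near $0$.

**Convex analysis.** The map $\operatorname{prox}_{\gamma g}(x)=\arg\min_y\{g(y)+\|y-x\|^2/(2\gamma)\}$ is nonexpansive, and its fixed points are the minimizers of $g$. PLQ stands for piecewise linear-quadratic, with finitely many pieces. We use the bound of Hoffman (1952): for every matrix $B$ there is $c$ such that $\operatorname{dist}(x,\{z:Bz\le b\})\le c\|(Bx-b)_+\|$ for all $x$ and all $b$ making this set nonempty.

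**Coordinate descent.** Let $L_j$ be a Lipschitz constant of $\nabla_jf$ with respect to $x_j$. We fix step sizes $\gamma_j>0$ with $\gamma_jL_j<2$.

> **Algorithm 1.** Given $x^{(k)}$, set $x\leftarrow x^{(k)}$. For $j=1,\dots,m$, set $x_j\leftarrow\operatorname{prox}_{\gamma_jg_j}(x_j-\gamma_j\nabla_jf(x))$. Then set $x^{(k+1)}\leftarrow x$.

We write one epoch as $x^{(k+1)}=\psi(x^{(k)})$ and call the sequence a *run*.

### 1.4 Assumptions on the composite problem

**Assumption 1 (Smoothness).** $f$ is convex and $\nabla f$ is Lipschitz.

**Assumption 2 (Convex penalties).** Each $g_j$ is proper, closed and convex.

**Assumption 3 (Existence).** The solution set $X^\star$ is nonempty.

We fix $x^\star\in X^\star$ and put $\Phi^\star=\Phi(x^\star)$ and $v=-\nabla f(x^\star)$, so that $v_j\in\partial g_j(x_j^\star)$.

### 1.5 Contributions

Under second-order regularity, and with neither non-degeneracy nor restricted injectivity:

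- We approximate an epoch by an epoch on a tangent problem, with an error that is small relative to the distance to $X^\star$ (Theorem 1).
- We characterize local linear convergence and determine its optimal rate (Theorem 2). This contains the rate theorem of Klopfenstein et al. and provides both extensions that they propose.
- We show that one-sided Jacobians can miss the rate by as much as possible, and that in dimension $p$ the slowdown is at most $6p^3$ (Theorem 3).

## 2 Tangent model for CD

We center the problem at $x^\star$ by setting
$$\tilde f(d)=f(x^\star+d)-f(x^\star)+\langle v,d\rangle,\qquad h_j(w)=g_j(x_j^\star+w)-g_j(x_j^\star)-\langle v_j,w\rangle .$$
These functions are convex and nonnegative, and $\Phi(x^\star+d)-\Phi^\star=\tilde f(d)+\sum_jh_j(d_j)$. The map $\Psi(d)=\psi(x^\star+d)-x^\star$ is an epoch of Algorithm 1 on this sum. Put
$$F_j=\{w:h_j(w)=0\},\qquad F=X^\star-x^\star,\qquad\delta(d)=\operatorname{dist}(d,F).$$

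**Definition 1 (Tangent penalty).** A convex function $q\ge0$ is *conewise quadratic* if its domain is a nonempty finite union of polyhedral cones, on each of which $q$ agrees with a quadratic form. A conewise quadratic $q_j$ is a *tangent penalty* of $g_j$ if
$$\operatorname{prox}_{\gamma_jh_j}(w)=\operatorname{prox}_{\gamma_jq_j}(w)+o(\operatorname{dist}(w,F_j)).\tag{2}$$

**Examples in machine learning.** The next proposition, proved in Appendix A, covers the usual penalties.

**Proposition 1.** *A tangent penalty exists in each of the following cases.*

1. *The block is scalar and the limits $c_j^\pm=\lim_{t\downarrow0}2h_j(\pm t)/t^2$ exist in $[0,+\infty]$. Then $q_j(t)=\frac12c_j^\pm t^2$ for $\pm t>0$. If $g_j$ is PLQ, the limits exist and the two proximity operators in (2) agree near $0$.*
2. *$g_j$ is $\mathcal C^2$-partly smooth at $x_j^\star$ in the sense of Lewis (2002), and $v_j\in\operatorname{ri}\partial g_j(x_j^\star)$. Then $\operatorname{prox}_{\gamma_jq_j}$ is linear.*
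3. *$g_j=\lambda\|\cdot\|$ with $\lambda>0$, whether or not $x^\star$ is degenerate. Then $h_j$ and $q_j$ have the same zeros near $0$.*

For $g_j=\lambda|\cdot|$, the pair $(c_j^-,c_j^+)$ is $(0,0)$ on the support. Off the support it is $(\infty,\infty)$ if $|v_j|<\lambda$, and $(\infty,0)$ in the degenerate case $v_j=\lambda$.

**Assumption 4 (Second-order regularity).** $f$ is $\mathcal C^2$ near $x^\star$, and each $g_j$ has a tangent penalty $q_j$.

**Definition 2 (Tangent model).** With $H=\nabla^2f(x^\star)$, let
$$Q(d)=\tfrac12\langle d,Hd\rangle+\sum_jq_j(d_j),\qquad Z=\{d:Q(d)=0\},\qquad e(d)=\operatorname{dist}(d,Z).$$
Let $T$ be an epoch of Algorithm 1 on $Q$, with the same step sizes.

The set $Z$ is a closed convex cone. The map $T$ is Lipschitz, positively homogeneous, and fixes $Z$ pointwise.

**Theorem 1 (Tangent model of CD).** *Under Assumptions 1–4, we have $F\subseteq Z$, and for every $n\ge1$,*
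$$\Psi^n(d)=T^nd+o(\delta(d)).$$

*Proof.* Let $z\in F$. Then $tz\in F$ and $\nabla\tilde f(tz)=0$ for $t\in[0,1]$, so $Hz=0$. For small $t>0$, (2) shows that $tz_j$ is fixed by $\operatorname{prox}_{\gamma_jq_j}$. Hence $q_j(z_j)=0$, and $z\in Z$.

Now let $z$ be the projection of $d$ onto $F$, so that $\|z\|\le\|d\|$. By continuity of the Hessian,
$$\nabla\tilde f(d)-Hd=\nabla\tilde f(d)-\nabla\tilde f(z)-H(d-z)=o(\delta(d)).$$
The point $w=d_j-\gamma_j\nabla_j\tilde f(d)$ tends to $0$ with $d$, and lies within $O(\delta(d))$ of $z_j\in F_j$. By (2) and nonexpansiveness, the updates of block $j$ in $\Psi$ and in $T$ differ by $o(\delta(d))$.

All these updates are Lipschitz and fix $F$ pointwise. Each therefore increases $\|d\|$ and $\delta(d)$ by at most a constant factor, and the estimate passes to finite compositions. ∎

**Comments on Theorem 1.** Expansions of proximity operators with error $o(\|w\|)$ are classical (Rockafellar and Wets, 1998, Ch. 13). We need the error $o(\delta(d))$ because a run started near $x^\star$ may converge to another solution.

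## 3 Local convergence rates

The numbers $a_n=\sup_{d\notin Z}e(T^nd)/e(d)$, taken to be $0$ if $Z=\mathbb R^p$, are finite and submultiplicative. We can therefore define
$$\rho_\star=\lim_{n\to\infty}a_n^{1/n}.$$
For $Z=\{0\}$, this is Bonsall's spectral radius of a homogeneous map (see Mallet-Paret and Nussbaum, 2002).

**Definition 3 (Local rate).** A number $\nu\in(0,1)$ is a *local rate* if there are a constant $C$ and a neighborhood of $x^\star$ such that every run started there converges to some $x^\infty\in X^\star$, with
$$\|x^{(k)}-x^\infty\|\le C\nu^k\operatorname{dist}(x^{(0)},X^\star)\quad\text{for all }k\ge0 .$$

**Theorem 2 (Exact local rate).** *Under Assumptions 1–4, we have $\rho_\star<1$ and the following statements hold.*

*(i) **Dichotomy.** Suppose a run converges to $x^\star$. Then either $\|x^{(k+1)}-x^\star\|/\|x^{(k)}-x^\star\|\to1$, or for every $\nu\in(\rho_\star,1)$ there are $K$ and $C$ such that*
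$$\|x^{(k)}-x^\star\|\le C\nu^{k-K}\operatorname{dist}(x^{(K)},X^\star)\quad\text{for all }k\ge K .$$

*(ii) **Characterization.** The following are equivalent:*

- *(a) for some $c>0$, $\Phi(x)-\Phi^\star\ge c\operatorname{dist}(x,X^\star)^2$ near $x^\star$;*
- *(b) $X^\star$ and $x^\star+Z$ coincide near $x^\star$;*
- *(c) some $\nu\in(0,1)$ is a local rate;*
- *(d) every $\nu\in(\rho_\star,1)$ is a local rate.*

*(iii) **Optimality.** No $\nu<\rho_\star$ is a local rate.*

*(iv) **Attainment.** Suppose the blocks are scalar, $f$ is quadratic and the $g_j$ are PLQ. Then some runs started arbitrarily near $x^\star$ satisfy $\|x^{(k)}-x^\infty\|^{1/k}\to\rho_\star$.*

The full proof is in Appendix B.

*Proof sketch.*

- The function $Q$ always grows quadratically away from $Z$. This gives $\rho_\star<1$.
- From $T$ we build a Lipschitz Lyapunov function $V$, comparable to $e$, that contracts at a rate close to $\rho_\star$.
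- By Theorem 1, $V$ contracts along a true run up to an error $o(\delta)$. Either this error is negligible, or the steps themselves are $o(\delta)$.
- Quadratic growth holds exactly when $e=\delta$ near $0$, which makes the error negligible uniformly.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

1. *If Assumption 4 holds and all $\operatorname{prox}_{\gamma_jq_j}$ are linear, as for non-degenerate partly smooth blocks, then $\psi$ has a Jacobian at $x^\star$ and*
$$\rho_\star=\rho_1(\mathcal J\psi(x^\star)).$$
2. *Let $f(x)=\ell(Ax)+\langle a,x\rangle$, where $\ell$ is $\mathcal C^2$ with positive definite Hessian. Let each $g_j$ be a scalar PLQ function or a positive multiple of the Euclidean norm. Then Assumption 4 and conditions (a)–(d) hold at every solution.*

**Comments on Theorem 2.** The second item covers all five estimators of Section 1.1, for every design matrix and at every solution. Klopfenstein et al. observed linear convergence on a sparse logistic regression problem where their Jacobian had spectral radius $1$. At a non-degenerate solution of such a problem, the first item gives the exact rate.

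Under their hypotheses, $c_j^\pm=g_j''(x_j^\star)$ on $\mathcal S$ and $c_j^\pm=\infty$ elsewhere. So the first item applies, and the rows of the Jacobian outside $\mathcal S$ vanish. Restricted injectivity gives $Z=\{0\}$. Then (b) holds, $1$ is not an eigenvalue, and $\rho_\star$ is the spectral radius of $\mathcal J\psi_{\mathcal S,\mathcal S}(x^\star)$.

This recovers their theorem, except for the endpoint $\nu=\rho_\star$, which their statement includes but which can fail. For $f(x)=\sqrt{1+x^2}$, $g=0$ and $\gamma=1$, we have $\rho_\star=0$, yet no run started away from $0$ reaches $0$.

Several ingredients have earlier counterparts. Discarding the eigenvalue $1$ goes back to semidefinite linear systems (Keller, 1965). For differentiable maps, (i) is a Perron-type alternative (compare Pituk, 2002). For $\mathcal C^2$ objectives, (a)⇔(b) corresponds to the equivalence of quadratic growth and the Morse–Bott property (Rebjock and Boumal, 2024). Necoara, Nesterov and Glineur (2019) showed that growth is necessary for linear convergence of the gradient method.

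## 4 Degenerate solutions

Consider scalar blocks as in Proposition 1(1). For $\sigma\in\{-,+\}^p$, replace each $\operatorname{prox}_{\gamma_jq_j}$ in $T$ by multiplication by its one-sided slope $1/(1+\gamma_jc_j^{\sigma_j})$. This gives a matrix $J_\sigma$, which we call a *one-sided Jacobian*. For the Lasso, these are the Gauss–Seidel matrices of the candidate supports. A natural guess for the local rate is
$$\bar\rho=\max_\sigma\rho_1(J_\sigma).$$

**Theorem 3 (Cost of degeneracy).**

*(i) Under Assumptions 1–4, in the scalar setting above and with $\gamma_jL_j\le1$,*
$$1-\rho_\star\ge\frac{1-\bar\rho}{6p^3}.$$

*(ii) For every $\varepsilon\in(0,\frac12)$ there is a Lasso problem $\frac12\|Ax-y\|^2+\|x\|_1$ with a solution $x^\star=(0,1,\dots,1)$ such that, for the steps $\gamma_j=\|A_{:,j}\|^{-2}$,*
$$\bar\rho\le\varepsilon\qquad\text{and}\qquad\rho_\star\ge1-\varepsilon .$$
*Moreover, some run satisfies $x^{(k+3)}-x^\star=(1-\varepsilon)^3(x^{(k)}-x^\star)$ for all $k$, with $x_1^{(k)}\ne0$ exactly when $3$ divides $k$.*

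The full proof is in Appendix C.

*Proof sketch.*

- For (i), a trace inequality turns the spectral gaps of the $J_\sigma$ into a curvature bound for $Q$.
- For (ii), the coordinates in the support act as a linear filter with long memory, fed by the single degenerate coordinate.
- The filter is described by a polynomial whose zeros determine $\bar\rho$, while three of its values produce a slow run of period three. We prescribe these values and push the zeros far away.

**Comments on Theorem 3.** A single degenerate coordinate can thus prevent the support from ever settling, and the factor in (i) cannot be made independent of $p$. General continuous piecewise linear maps can be unstable even when both pieces are stable (Hassouneh, Abed and Nusse, 2004). Part (ii) produces a related effect within a descent method on a convex problem.

**Limits.** The rate $\rho_\star$ is a worst case, and particular runs may be faster. We do not quantify the neighborhood in Definition 3. Assumption 4 can fail for some degenerate blocks, such as nuclear-norm blocks. The problems in Theorem 3(ii) have large dimension and non-unique solutions.

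**Conclusion and future work.** The tangent model determines whether cyclic block CD is locally linearly convergent, and at what rate, without model identification. We leave open the optimal dependence on $p$ in Theorem 3(i), and whether Theorem 3(ii) can hold with a strongly convex objective.

## A Proofs for the tangent model (Proposition 1)

We drop the index $j$, except in $F_j$, and write $\pi=\operatorname{prox}_{\gamma h}$.

**Scalar penalties.** By symmetry, take $w>0$. If $h$ vanishes at some positive point, then $c^+=0$ and both operators in (2) fix all small $w>0$. Otherwise $\operatorname{dist}(w,F_j)=w$, and we must show that $s_w=\pi(w)/w$ tends to $1/(1+\gamma c^+)$.

The number $s_w$ minimizes $(s-1)^2/(2\gamma)+h(ws)/w^2$ on $[0,1]$. If $c^+<\infty$, this function converges uniformly to $(s-1)^2/(2\gamma)+c^+s^2/2$, whose unique minimizer is $1/(1+\gamma c^+)$. If $c^+=\infty$, comparison with $s=0$ gives $h(ws_w)/w^2\le1/(2\gamma)$, which forces $s_w\to0$.

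If $g$ is PLQ, then for small $t>0$ either $h(t)=\infty$ or $h(t)=at+ct^2/2$ with $a\ge0$. If $h(t)=\infty$ or $a>0$, then $c^+=\infty$ and $\pi(w)=0$ for small $w>0$. If $a=0$, then $h=q$ on a right neighborhood of $0$. In each case the two operators agree for small $w>0$.

**Partly smooth penalties.** We use the following result of Daniilidis, Hare and Malick (2006), stated for convex functions. If $h$ is $\mathcal C^2$-partly smooth at $0$ and $0\in\operatorname{ri}\partial h(0)$, then $\pi_\lambda=\operatorname{prox}_{\lambda h}$ is $\mathcal C^1$ near $0$ for small $\lambda>0$.

A proximity operator is the nonexpansive gradient of a convex function, so its derivative is symmetric with spectrum in $[0,1]$. Hence $\Theta=\pi_\lambda+\frac\gamma\lambda(I-\pi_\lambda)$ is a local $\mathcal C^1$ diffeomorphism at $0$. The optimality conditions give $\pi\circ\Theta=\pi_\lambda$, so $\pi$ is $\mathcal C^1$ near $0$.

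Let $P=\pi'(0)$. Define $q(w)=\langle w,(P^\dagger-I)w\rangle/(2\gamma)$ on the range of $P$, and $q=\infty$ elsewhere. Then $\operatorname{prox}_{\gamma q}=P$. Since $\pi$ fixes the convex set $F_j\ni0$ pointwise, so does $P$. With $z$ the projection of $w$ onto $F_j$,
$$\pi(w)-Pw=\pi(w)-\pi(z)-P(w-z)=o(\|w-z\|).$$

**Group Lasso.** If $x^\star\ne0$, then $h$ is $\mathcal C^2$ near $0$, and the previous case gives $q(w)=\lambda\operatorname{dist}(w,\mathbb Rx^\star)^2/(2\|x^\star\|)$. If $x^\star=0$ and $\|v\|<\lambda$, then $\pi=0$ near $0$, and $q$ is the indicator of $\{0\}$.

Otherwise $x^\star=0$, $v=\lambda u$ with $\|u\|=1$, and $F_j=\mathbb R_+u$. Write $w=au+w'$ with $w'\perp u$. Block soft-thresholding gives
$$\pi(w)=(\|\gamma v+w\|-\gamma\lambda)_+\frac{\gamma v+w}{\|\gamma v+w\|}=\big(a_++O(\|w'\|^2)\big)\big(u+O(\|w'\|)\big).$$
Thus $\pi(w)=a_+u+O(\|w\|\|w'\|)$. Since $\|w'\|\le\operatorname{dist}(w,F_j)$, (2) holds with $q$ the indicator of $\mathbb R_+u$. In all three cases, $h$ and $q$ have the same zeros near $0$. ∎

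## B Proofs of local linear convergence (Theorem 2)

We begin with two standard descent estimates.

**Lemma 1.** *Let $\alpha=\min_j(1/\gamma_j-L_j/2)>0$. There is $\Lambda>0$ such that, for every $x$ and $x^+=\psi(x)$,*
$$\Phi(x^+)+\alpha\|x^+-x\|^2\le\Phi(x),\qquad\operatorname{dist}(0,\partial\Phi(x^+))\le\Lambda\|x^+-x\|.$$
*The same holds for $Q$ and $T$, with any $\Lambda\ge\|\operatorname{diag}(\gamma_j^{-1}I)-H^{\rm up}\|$. Here $H^{\rm up}$ is the block upper triangular part of $H$, diagonal included.*

*Proof.* Let $x^{[j]}$ be the point just before block $j$ is updated. Then
$$(x_j-x_j^+)/\gamma_j-\nabla_jf(x^{[j]})\in\partial g_j(x_j^+).$$
Combine the resulting subgradient inequality at $x_j$ with the quadratic upper bound on $f$ along block $j$. Summing over $j$ gives the first claim. The vector with blocks $(x_j-x_j^+)/\gamma_j+\nabla_jf(x^+)-\nabla_jf(x^{[j]})$ lies in $\partial\Phi(x^+)$, which gives the other claims. ∎

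Since $T$ is Lipschitz and fixes $Z$, there is $\kappa>0$ with
$$\|Td-d\|\le\kappa\,e(d).\tag{3}$$

**Lemma 2.** *There is $\mu>0$ such that*
$$\|s\|^2\ge2\mu Q(d)\quad\text{for all }d\text{ and all }s\in\partial Q(d).\tag{4}$$
*For any such $\mu$, we have $\rho_\star^2\le\Lambda^2/(\Lambda^2+2\alpha\mu)<1$.*

*Proof.* The function $Q$ is conewise quadratic. On each of its cones $P$, convexity makes the quadratic form positive semidefinite on the span of $P$. So $Q(d)=\|Bd\|^2$ on $P$ for some matrix $B$. Hoffman's bound for $P\cap\ker B\subseteq Z$, applied to the finitely many cones, gives $Q\ge c\,e^2$ for some $c>0$. By convexity, $Q(d)\le\|s\|e(d)\le\|s\|\sqrt{Q(d)/c}$. This proves (4).

By (4) and Lemma 1,
$$2\mu Q(Td)\le\Lambda^2\|Td-d\|^2\le\frac{\Lambda^2}{\alpha}\big(Q(d)-Q(Td)\big).$$
Thus $Q(Td)\le\theta Q(d)$ with $\theta=\Lambda^2/(\Lambda^2+2\alpha\mu)$. The first inequality and (3) also give $Q(Td)\le C e(d)^2$. Hence $c\,e(T^nd)^2\le C\theta^{n-1}e(d)^2$. ∎

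**A Lyapunov function.** Fix $\rho_\star<\sigma<\nu<1$, choose $n\ge1$ with $a_n\le\sigma^n$, and set
$$V(d)=\sum_{i=0}^{n-1}\sigma^{-i}e(T^id).$$
Then $V$ is Lipschitz, $e\le V\le C_0e$ for some $C_0$, and
$$V(Td)=\sigma\big(V(d)-e(d)+\sigma^{-n}e(T^nd)\big)\le\sigma V(d).$$
Theorem 1 and (3) give $e\le\delta$ and
$$V(\Psi d)\le\sigma V(d)+o(\delta(d)),\qquad\|\Psi d-d\|\le\kappa V(d)+o(\delta(d)).\tag{5}$$
For a run, write $d^k=x^{(k)}-x^\star$, $V_k=V(d^k)$ and $\delta_k=\delta(d^k)$.

**Proof of (i).** If some $\delta_k=0$, the run is stationary from then on and the second alternative holds. Otherwise put $t_k=V_k/\delta_k$.

Suppose $\liminf t_k>0$. By (5), there is $K$ such that for $k\ge K$,
$$V_{k+1}\le\nu V_k,\qquad\|d^{k+1}-d^k\|\le(\kappa+1)V_k.\tag{6}$$
Since $d^k\to0$, summing the increments gives $\|d^k\|\le\frac{(\kappa+1)C_0}{1-\nu}\nu^{k-K}\delta_K$.

Suppose $\liminf t_k=0$. Since $\delta$ is $1$-Lipschitz, (5) gives a sequence $\varepsilon_k\to0$ with
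$$V_{k+1}\le(\sigma t_k+\varepsilon_k)\delta_k,\qquad\delta_{k+1}\ge(1-\kappa t_k-\varepsilon_k)\delta_k.$$
Take any $\eta>0$ with $\sigma<1-\kappa\eta$. For large $k$, the inequality $t_k\le\eta$ implies
$$t_{k+1}\le\frac{\sigma\eta+\varepsilon_k}{1-\kappa\eta-\varepsilon_k}\le\eta.$$
Hence $t_k\to0$. By (5), $\|d^{k+1}-d^k\|=o(\delta_k)=o(\|d^k\|)$, which gives the first alternative. So if the first alternative fails, the linear bound holds for every $\nu\in(\rho_\star,1)$.

**Proof of (ii).** *(b)⇒(d).* Projection onto $Z$ does not increase norms, so (b) gives $e=\delta$ near $0$. By (5), there is $r>0$ such that $e=\delta$ on the closed ball of radius $r$, and (6) holds whenever $\|d^k\|\le r$.

Suppose $\|d^0\|+\frac{\kappa+1}{1-\nu}V_0\le r$. By induction, the run stays in this ball and $V_k\le\nu^kV_0$. It converges to a point $d^\infty$ with $\delta(d^\infty)=e(d^\infty)=0$, and
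$$\|d^k-d^\infty\|\le\frac{(\kappa+1)C_0}{1-\nu}\nu^k\delta_0.$$

*(d)⇒(c)* holds because $\rho_\star<1$.

*(c)⇒(a).* Choose $n\ge1$ with $C\nu^n\le\frac12$. For $d^0$ near $0$ we have $\delta_n\le\delta_0/2$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\delta_0^2/4\le\|d^n-d^0\|^2\le\frac n\alpha\big(\Phi(x^{(0)})-\Phi^\star\big).$$

*(a)⇒(b).* Let $z\in Z$ be small and put $z^+=\Psi z$. Growth, convexity and Lemma 1 give
$$c\,\delta(z^+)^2\le\Phi(x^\star+z^+)-\Phi^\star\le\Lambda\|z^+-z\|\,\delta(z^+).$$
Thus $\delta(z)\le(1+\Lambda/c)\|z^+-z\|$. Since $Tz=z$, Theorem 1 shows that the right-hand side is $o(\delta(z))$. So $\delta(z)=0$ for all small $z\in Z$. The reverse inclusion is part of Theorem 1.

**Proof of (iii).** Let $\nu$ be a local rate. By (ii), $e=\delta$ near $0$. For fixed $d$ and $n$ and small $t>0$, we get $e(\Psi^n(td))\le C\nu^nt\,e(d)$. Divide by $t$ and let $t\downarrow0$. Theorem 1 gives $e(T^nd)\le C\nu^ne(d)$, so $\rho_\star\le\nu$.

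**Proof of (iv).** Assume $\rho_\star>0$, since otherwise the constant run suffices. By Proposition 1(1), $\Psi=T$ near $0$. By (3) and Lemma 2, each orbit of $T$ converges to a point of $Z$, with error $O(\nu^k)$ for every $\nu>\rho_\star$. After scaling by a small positive factor, it is an orbit of $\Psi$.

Put $\Delta(d)=\|Td-d\|$. By (3), it suffices to find $d$ with $\Delta(T^kd)\ge\rho_\star^k$ for all $k$. The functions $\Delta$ and $e$ are comparable: if $a_n\le\frac12$, then $e(d)\le2\|T^nd-d\|\le C\Delta(d)$.

We first reduce to a compact set. Let $\Delta(d)=1$ and let $z$ be the projection of $d$ onto $Z$. The orbit of $d$ has uniformly bounded length. Hence every argument of $\operatorname{prox}_{\gamma_jq_j}$ along it is within $R$ of $z_j$, for a constant $R$ independent of $d$. Consider the linear system
$$z'\in Z,\qquad z'_j=z_j\ \text{ if }|z_j|\le R,\qquad\operatorname{sign}(z_j)z_j'\ge R\ \text{ if }|z_j|>R.$$
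Here $Z=\{z:Hz=0,\ q_j(z_j)=0\ \forall j\}$ is polyhedral. The system is solved by $z$, its right-hand side is bounded, and only finitely many matrices occur. By Hoffman's bound, it has a solution $z'$ bounded independently of $d$.

We have $H(z'-z)=0$. When $|z_j|>R$, the operator $\operatorname{prox}_{\gamma_jq_j}$ is the identity on the half-line $\mathbb R_+z_j$, which contains both the original arguments and their translates by $z'_j-z_j$. By induction over the updates, the orbit of $d+z'-z$ is a translate of the orbit of $d$. So there is a compact set $\mathcal K\subseteq\{\Delta=1\}$ realizing every sequence $(\Delta(T^kd))_k$ with $\Delta(d)=1$.

Suppose each $d\in\mathcal K$ had some $k\ge1$ with $\Delta(T^kd)<\rho_\star^k$. By compactness and homogeneity, there would be $0<\sigma'<\rho_\star$ and $n$ such that every $d$ has some $1\le k\le n$ with $\Delta(T^kd)\le\sigma'^k\Delta(d)$. Iterating gives $a_k=O(\sigma'^k)$, a contradiction. ∎

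**Proof of Corollary 1.** In the first item, $T$ is linear and $Z$ is a subspace. Theorem 1 gives $T=\mathcal J\psi(x^\star)$. The number $a_n$ is the norm of the map induced by $T^n$ on $\mathbb R^p/Z$. By Gelfand's formula, $\rho_\star$ is the spectral radius of the map induced by $T$. Since $\rho_\star<1$ and $T$ is the identity on $Z$, it equals $\rho_1(T)$.

In the second item, Proposition 1 gives Assumption 4 and shows that $h_j$ and $q_j$ have the same zeros near $0$. If $z\in Z$, then $Hz=0$, so $Az=0$ and $\tilde f(z)=0$. Thus every small $z\in Z$ lies in $F$, which is (b). ∎

## C Proofs for degenerate solutions (Theorem 3)

### C.1 Proof of (i)

Rescale the coordinates of the tangent problem so that all $\gamma_j=1$. This changes neither $\rho_\star$ nor $\bar\rho$, and now $|H_{ij}|\le1$. Lemma 1 holds for $Q$ with $\alpha=\frac12$ and $\Lambda=p$. We may assume $\bar\rho<1$. Put $\mu=(1-\bar\rho)/(2p)$.

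Fix $\sigma$ and let $S=\{j:c_j^{\sigma_j}<\infty\}$. Let $D=\operatorname{diag}(c_j^{\sigma_j})_{j\in S}$, and let $L$ be the strictly lower triangular part of $H_{S,S}$. Put
$$M=H_{S,S}+D,\qquad B=I+D+L.$$
The rows of $J_\sigma$ outside $S$ vanish, and $(J_\sigma)_{S,S}=I-B^{-1}M$. Moreover,
$$B+B^\top=M+D+2I-\operatorname{diag}(H_{S,S})\succeq I.$$
Therefore $E=M^{1/2}B^{-1}M^{1/2}$ is invertible on the range of $M$. Its eigenvalues there have the form $1-\lambda$, where $\lambda\ne1$ is an eigenvalue of $J_\sigma$.

For $x$ in this range, let $y=B^{-1}M^{1/2}E^{-1}x$. Then $M^{1/2}y=x$, and
$$\langle x,E^{-1}x\rangle=\langle y,By\rangle\ge\tfrac12\|y\|^2\ge\tfrac12\langle x,M^\dagger x\rangle.$$
Taking traces gives $\frac12\operatorname{tr}M^\dagger\le\operatorname{tr}E^{-1}\le p/(1-\bar\rho)$. So every nonzero eigenvalue of $M$ is at least $\mu$.

Now let $s\in\partial Q(d)$. Take $\sigma_j=\operatorname{sign}d_j$ when $d_j\ne0$. When $d_j=0$, take a sign with $c_j^{\sigma_j}=\infty$ if there is one, and either sign otherwise. Then $d$ is supported on $S$, and $q_j$ is differentiable at $d_j$ for $j\in S$. Hence $s_S=Md_S$, and
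$$\|s\|^2\ge\|Md_S\|^2\ge\mu\langle d_S,Md_S\rangle=2\mu Q(d).$$
Lemma 2 gives $2(1-\rho_\star)\ge1-\rho_\star^2\ge\mu/(p^2+\mu)\ge(1-\bar\rho)/(3p^3)$. ∎

### C.2 Proof of (ii)

Put $R=1/(1-\varepsilon)$, $a=\varepsilon/2$ and $\omega=e^{2\pi\mathrm i/3}$. Note that $aR<1$.

**Lemma 3.** *There is a real polynomial*
$$S(\zeta)=\sum_is_i\zeta^i=1-\beta_0+(1-\zeta)\sum_{i=0}^D\beta_i\zeta^i$$
*with no zero in $|\zeta|\le1/\varepsilon$, such that $2\sum_{i\ge1}|\beta_i|<\beta_0<1$ and*
$$\sum_{i\equiv l\ (\mathrm{mod}\ 3)}s_iR^i=\begin{cases}0&\text{if }l=0,\\1&\text{if }l=1,2.\end{cases}\tag{7}$$

*Proof.* Choose $l_0\in\mathbb R$ and $l_1\in\mathbb C$ with $e^{l_0}=2/(1-aR)$ and $e^{l_1}=-1/(1-aR\omega)$. For $n\ge1$, let $P_n$ be the real polynomial of degree at most $2$ with
$$P_n(1)=n(e^{l_0/n}-1),\qquad P_n(\omega)=n(e^{l_1/n}-1).$$
Its coefficients are bounded uniformly in $n$. For $N\ge1$, set
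$$W(\zeta)=(\zeta/R)^{3N}P_n(\zeta/R),\qquad S(\zeta)=(1-a\zeta)\big(1+W(\zeta)/n\big)^n.$$
Then $S(0)=1$, $S(R)=2$ and $S(R\omega)=S(R\bar\omega)=-1$. Thus $S(R\xi)\equiv\xi+\xi^2$ modulo $\xi^3-1$, which is (7).

The norm $|\sum c_i\zeta^i|_*=\sum(1+i)|c_i|$ is submultiplicative, and $|W|_*=O(NR^{-3N})$ uniformly in $n$. Fix $N$ so large that, for all $n$,
$$|S-(1-a\zeta)|_*\le2(e^{|W|_*}-1)\le a/4.$$
Then fix $n$ so large that $|W(\zeta)|<n$ for $|\zeta|\le1/\varepsilon$. Neither factor of $S$ vanishes in that disc.

Define $\sum\beta_i\zeta^i=(S(\zeta)-S(1))/(1-\zeta)$, so that $\beta_0=1-S(1)$. Since $(1-\zeta^i)/(1-\zeta)$ has $i$ coefficients equal to $1$, we get $|\beta_0-a|+\sum_{i\ge1}|\beta_i|\le a/4$. The required inequalities follow. ∎

The next lemma realizes these coefficients with projections. That singular strict contractions are products of orthogonal projections is known (Kuo and Wu, 1989); we give the explicit case we need.

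**Lemma 4.** *There are a Euclidean space $\mathcal E$, a vector $b\in\mathcal E$ and a nilpotent map $G$ on $\mathcal E$ such that $G$ is a product of orthogonal projections onto hyperplanes and $\langle b,G^ib\rangle=\beta_i$ for all $i\ge0$. Here $\beta_i=0$ for $i>D$.*

*Proof.* Choose an integer $n\ge2$ so large that $\theta=\cos^n(\frac\pi{2n})$ satisfies $2\sum_{i\ge1}|\beta_i|\theta^{-i}<\beta_0$. Let $\mathcal E=\mathbb R\oplus\bigoplus_{i=1}^D\mathbb R^{i+1}$.

On the summand $\mathbb R^{i+1}$, with basis $e_0,\dots,e_i$, let $Ge_l=\theta e_{l+1}$ for $l<i$ and $Ge_i=0$. Give $b$ the component $(|\beta_i|\theta^{-i})^{1/2}(e_0+\operatorname{sign}(\beta_i)e_i)$ there. On the first summand, let $G=0$ and choose the component of $b$ so that $\|b\|^2=\beta_0$. For $k\ge1$, only the summand $i=k$ contributes to $\langle b,G^kb\rangle$, and it contributes $\beta_k$.

Within a summand, project successively onto the hyperplanes with normals
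$$-\sin(\tfrac{t\pi}{2n})e_l+\cos(\tfrac{t\pi}{2n})e_{l+1},\qquad t=0,\dots,n.$$
The resulting map $K_l$ sends $e_{l+1}$ to $0$ and $e_l$ to $\theta e_{l+1}$. It fixes the orthogonal complement of these two vectors. Hence $K_0K_1\cdots K_{i-1}$ equals $G$ on that summand and the identity on the others. One more projection annihilates the first summand. ∎

**The Lasso problem.** Write $G=(I-a_pa_p^\top)\cdots(I-a_2a_2^\top)$ with unit vectors $a_j$. They span $\mathcal E$, because $G$ has no nonzero fixed vector. Choose $\eta_0\in\mathcal E$ orthogonal to none of them, and let $\tau=\sqrt{1-\beta_0}$. In $\mathcal E\times\mathbb R$, define
$$A_{:,1}=(b,\tau),\qquad A_{:,j}=\frac{(a_j,0)}{\langle a_j,\eta_0\rangle}\quad(j\ge2),\qquad\eta=\Big(\eta_0,\frac{1-\langle b,\eta_0\rangle}\tau\Big).$$
Set $x^\star=(0,1,\dots,1)$ and $y=Ax^\star+\eta$. Then $v=A^\top\eta=(1,\dots,1)$ is a subgradient of the $\ell_1$ norm at $x^\star$, so $x^\star$ is a solution. The tangent penalty $q_1$ is the indicator of $\mathbb R_+$, and $q_j=0$ for $j\ge2$.

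Write $u=d_1$ and $Ad=(r,\tau u)$. The map $d\mapsto(r,u)$ is onto $\mathcal E\times\mathbb R$, with kernel $\ker A$. The first column has unit norm, and the update of coordinate $j\ge2$ applies $I-a_ja_j^\top$ to $r$. Thus $T$ acts by
$$u^+=(\beta_0u-\langle b,r\rangle)_+,\qquad r^+=G\big(r+(u^+-u)b\big).\tag{8}$$

**The two Jacobians.** They are obtained from (8) by setting $u^+=0$, or by dropping the positive part. Both are the identity on $\ker A$, so it suffices to study them on pairs $(r,u)$. There the first is nilpotent.

Let $\lambda\ne0$ be an eigenvalue of the second, with eigenvector $(r,u)$, and let $\zeta=1/\lambda$. Since $G$ is nilpotent, the equation for $r$ gives $r=(\lambda-1)u\sum_{i\ge1}\zeta^iG^ib$. So $u\ne0$, and the equation for $u$ becomes
$$\lambda=\beta_0-(\lambda-1)\sum_{i\ge1}\beta_i\zeta^i.$$
After multiplication by $\zeta$, this reads $S(\zeta)=0$. Hence $|\lambda|<\varepsilon$, and $\bar\rho\le\varepsilon$.

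**The slow run.** For $k\in\mathbb Z$, let $u_k=R^{-k}$ if $3$ divides $k$, and $u_k=0$ otherwise. Define the finite sum
$$r_k=\sum_{i\ge1}(u_{k+1-i}-u_{k-i})G^ib.$$
Then $r_{k+1}=G(r_k+(u_{k+1}-u_k)b)$. By Lemma 4 and (7),
$$u_{k+1}-\big(\beta_0u_k-\langle b,r_k\rangle\big)=\sum_is_iu_{k+1-i}=\begin{cases}0&\text{if }3\mid k+1,\\R^{-k-1}&\text{otherwise.}\end{cases}$$
In the first case, $\beta_0u_k-\langle b,r_k\rangle=u_{k+1}>0$. In the second, this quantity is negative and $u_{k+1}=0$. So $(r_k,u_k)$ follows (8).

Choose $d^0$ mapping to $(r_0,u_0)$, and let $d^k=T^kd^0$. The increment $Td-d$ is a positively homogeneous function of $(r,u)$, and $(r_{k+3},u_{k+3})=R^{-3}(r_k,u_k)$. The increments are therefore multiplied by $R^{-3}$ every three epochs, and $d^k$ converges to a point of $\ker A$. Since $T$ commutes with translations by $\ker A$, we may subtract this limit. Summing the increments then gives $d^{k+3}=R^{-3}d^k$.

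The point $d^0$ is not fixed by $T$, so $e(d^0)>0$ and $\rho_\star\ge1/R=1-\varepsilon$. Finally, $\Psi=T$ near $0$ by Proposition 1(1). For small $t>0$, the sequence $x^{(k)}=x^\star+td^k$ is therefore a run of Algorithm 1, and $x^{(k)}_1=tu_k$. ∎
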